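# Red Before Black: A Short Proof of the Infection Law in the M/M/1 Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the infection formulas of Newman and Pender for the stable first-come, first-served $M/M/1$ queue in steady state. Each customer is independently infectious with probability $p$, and transmission requires an overlap longer than $\ell$. We represent the customers who infect a tagged arrival as the red points of a colored Poisson process that fall after time $\ell$ and before the first black point. The probability of infection and the full distribution of the number of transmissions can then be read off without evaluating a sum or an integral. Finally, the same construction gives the infection probability in the stable $G/M/1$ queue, where it corrects the formula stated by Newman and Pender.

## 1 Introduction

A queue keeps strangers together for random lengths of time, so the risk of catching a disease in it depends on how their visits overlap. Kang et al. [2] used overlap times to find the mean number of infections caused by one infectious visitor. Palomo and Pender [6] found the distribution of a customer's longest overlap in the $M/M/1$ queue. The number of overlaps, without a threshold on their length, is studied for several queues in [9].

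Newman and Pender [5] recently analyzed a model in which a proportion $p$ of the arrivals is infectious and any overlap longer than $\ell$ transmits the disease. Let $N_I$ be the number of customers who infect a susceptible arrival to the steady-state, first-come, first-served $M/M/1$ queue with rates $\lambda<\mu$. Their main result is

$$
\mathbb P(N_I\ge k)=e^{-(\mu-\lambda)\ell}\left(\frac{2\lambda p}{\mu-\lambda+2\lambda p}\right)^k,\qquad k\ge1. \tag{1}
$$

The case $k=1$ is the probability of infection [5, Theorem 3.14], and the general case is [5, Theorems 4.8 and 4.12].

We prove (1) for all $k$ at once by writing $\{N_I\ge k\}$ as the intersection of two independent events, one for each factor. The key step is to record an earlier customer at their *departure time* and a later customer at their *arrival time plus $\ell$*. Both kinds of customer then transmit exactly when their record lies in one common interval.

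### 1.1 Contributions of the paper

We answer three questions.

- Can (1) be proved directly, without first computing distributions conditional on the sojourn time?
- Why do earlier and later customers each contribute the same rate $\lambda p$?
- What is the probability of infection when Poisson arrivals are replaced by renewal arrivals?

### 1.2 Comparison to prior work

#### 1.2.1 Earlier proofs

The only earlier proof of (1) that we know is the one in [5].

- For $k=1$, it starts from the sojourn time density and applies Bayes' rule to find the queue length given the sojourn time. It then sums a Poisson series, invokes conditional independence of the two sources of infection, and integrates (Lemmas 3.11–3.13 and Theorem 3.14).
- For general $k$, it also uses the position of the last infectious customer, binomial identities, a convolution and an incomplete gamma integral (Lemmas 3.1, 3.2, 4.6, 4.7 and Theorem 4.8).

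The case $p=k=1$ is the maximum overlap formula [6, Theorem 3.3], which was obtained there by integrating against the waiting time distribution.

Our proof needs none of these computations. It uses only the state seen by an arrival, which is also the starting point of [5], and the splitting and merging of Poisson processes. In particular, it does not assume the sojourn time distribution.

#### 1.2.2 Ideas we borrow

- When the queue length is geometric, each successive service completion is the tagged customer's with probability $1-\lambda/\mu$. This is a textbook explanation of the exponential sojourn time; see Ross [7, Chapter 8]. Lemma 3.1 is that argument, with the other completions retained.
- The division into earlier and later customers, and a symmetry between them, appear in [2] and [5].
- After computing the case $k=1$, Newman and Pender interpret the answer as a competition between exponential random variables.

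What we add is the shift by $\ell$ and the merging of the two streams. Together they realize this competition on the sample path, which turns the interpretation into a proof for every $k$.

### 1.3 Notation of the paper

The tagged customer arrives at time $0$ and is susceptible, except in Section 4.2.

- $Q$ is the number of customers they find in the system, and $\mathcal S$ is their sojourn time.
- $N_{ua}$ and $N_{aa}$ count those who infect them among the customers present upon arrival and those who come after arrival, respectively.
- $N_I=N_{ua}+N_{aa}$, and $I=\{N_I\ge1\}$ is the event of infection.

### 1.4 Organization of paper

Section 2 sets out the model and the standard facts we use. Section 3 proves (1). Section 4 deduces the other $M/M/1$ distribution and moment formulas. Section 5 treats renewal arrivals, and Section 6 concludes.

## 2 Stochastic Infection Model

Customers arrive in a Poisson process of rate $\lambda>0$. One server attends to them in order of arrival, with independent exponential service times of rate $\mu>\lambda$. Each customer is infectious with probability $p\in(0,1]$, independently of everything else. An infectious customer infects every susceptible customer with whom they share the system for longer than a fixed time $\ell\ge0$. Newly infected customers do not transmit.

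With $\rho=\lambda/\mu$, an arrival in steady state has the following standard description.

- **(A1)** $\mathbb P(Q=n)=\rho^n(1-\rho)$ for $n\ge0$.
- **(A2)** Given $Q=n$, the remaining service times of these $n$ customers and of the tagged customer are i.i.d. exponential with rate $\mu$. Independently of these times and of one another, the $n$ customers are each infectious with probability $p$.
- **(A3)** The later arrival times and infection labels are independent of all the variables in (A1) and (A2).

Here (A1) follows from the balance equations $\lambda\pi_n=\mu\pi_{n+1}$ and the fact that Poisson arrivals see time averages [8]. Properties (A2) and (A3) follow from memorylessness and the independence assumptions.

We also use the coloring and superposition theorems [4, Sections 2.2 and 5.1], in the following form.

- **(P)** Independent Poisson processes of rates $c_1,\dots,c_m$ have the same joint law as the color classes of one Poisson process of rate $c=\sum_i c_i$ whose points independently receive color $i$ with probability $c_i/c$.

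### 2.1 Overlap times

A customer ahead of the tagged customer leaves at some time $d\in(0,\mathcal S)$, and their overlap is $d$. A customer who arrives at time $a>0$ leaves after the tagged customer, and their overlap is $(\mathcal S-a)^+$. The first overlap exceeds $\ell$ exactly when $d>\ell$, and the second exactly when $a+\ell<\mathcal S$. Hence, on every sample path,

$$
\begin{aligned}
N_{ua}&=\#\{\text{infectious customers ahead with } d\in(\ell,\mathcal S)\},\\
N_{aa}&=\#\{\text{infectious later arrivals with } a+\ell\in(\ell,\mathcal S)\},
\end{aligned}\tag{2}
$$

where $(\ell,\mathcal S)$ is empty if $\mathcal S\le\ell$.

## 3 Probability of Infection for a Susceptible Customer

We first describe the departures that appear in (2).

**Lemma 3.1.** *Assume (A1) and (A2) for some $\rho\in(0,1)$. Let $B$ (black) and $R$ (red) be independent Poisson processes on $(0,\infty)$ with rates $\mu(1-\rho)$ and $\mu\rho p$. Then $\mathcal S$ and the departure times of the infectious customers ahead are jointly distributed as the first point of $B$ and the points of $R$ that precede it.*

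*Proof.* Color the points of a Poisson process of rate $\mu$ independently black, red or white, with probabilities $1-\rho$, $\rho p$ and $\rho(1-p)$. By (P), the black and red points have the joint law of $B$ and $R$.

Exactly $n$ points precede the first black point with probability $\rho^n(1-\rho)$. Given this event, those $n$ points are independently red with probability $p$. The first $n+1$ gaps, starting from time $0$, are i.i.d. exponential with rate $\mu$ and independent of the colors. This is exactly (A1) and (A2), if we read the first black point as the tagged customer's departure and the red and white points before it as infectious and susceptible departures. $\square$

Adding the later arrivals to this picture gives the main result.

**Theorem 3.2** (Newman and Pender). *Let $0<\lambda<\mu$, $p\in(0,1]$ and $\ell\ge0$. A susceptible arrival to the first-come, first-served $M/M/1$ queue in steady state satisfies, for every integer $k\ge1$,*

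$$
\mathbb P(N_I\ge k)=e^{-(\mu-\lambda)\ell}\left(\frac{2\lambda p}{\mu-\lambda+2\lambda p}\right)^k .
$$

*In particular, $\displaystyle \mathbb P(I)=\frac{2\lambda p}{\mu-\lambda+2\lambda p}\,e^{-(\mu-\lambda)\ell}$.*

*Proof.* Represent the departures as in Lemma 3.1, so that $B$ has rate $\mu-\lambda$ and $R$ has rate $\lambda p$. For each infectious arrival at a time $a>0$, add a red point at $a+\ell$. By (A3) and (P), the added points form a Poisson process $R'$ of rate $\lambda p$ on $(\ell,\infty)$, independent of $(B,R)$. After time $\ell$, red points therefore occur at total rate $2\lambda p$.

By (2), $N_I$ is the number of red points after time $\ell$ and before the first black point. So $N_I\ge k$ if and only if both of the following hold:

1. there is no black point in $(0,\ell]$;
2. the first $k$ points of $B\cup R\cup R'$ after time $\ell$ are all red.

The first event has probability $e^{-(\mu-\lambda)\ell}$. By (P), the second has probability $\big(2\lambda p/(\mu-\lambda+2\lambda p)\big)^k$. They are independent, because the first depends only on $B\cap(0,\ell]$ and the second only on $B\cap(\ell,\infty)$, $R$ and $R'$. $\square$

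The proof explains the factor $2$. During the tagged customer's stay, those ahead leave at rate $\mu\rho=\lambda$, which is also the rate at which those behind arrive.

## 4 Multiple Infections

The remaining $M/M/1$ theorems of [5] follow from the same three processes $B$, $R$ and $R'$.

### 4.1 Infections upon and after arrival

**Corollary 4.1.** *In the setting of Theorem 3.2, put $r_j=j\lambda p/(\mu-\lambda+j\lambda p)$ for $j=1,2$. For every $k\ge1$,*

$$
\begin{aligned}
\mathbb P(N_{ua}\ge k)=\mathbb P(N_{aa}\ge k)&=r_1^k\,e^{-(\mu-\lambda)\ell},\\
\mathbb P(N_{ua}=k)=\mathbb P(N_{aa}=k)&=(1-r_1)r_1^k\,e^{-(\mu-\lambda)\ell},\\
\mathbb P(N_I=k)&=(1-r_2)r_2^k\,e^{-(\mu-\lambda)\ell}.
\end{aligned}
$$

*Given $\mathcal S=x$, the counts $N_{ua}$ and $N_{aa}$ are independent Poisson variables with mean $\lambda p(x-\ell)^+$.*

*Proof.* For the first line, repeat the proof of Theorem 3.2 with only $R$, or only $R'$, as the red points. The other two lines are differences of consecutive tail probabilities. Finally, $N_{ua}$ and $N_{aa}$ count the points of $R$ and $R'$ in $(\ell,\mathcal S)$, and $R$, $R'$ and $\mathcal S$ are independent. $\square$

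This recovers Theorems 3.4, 3.9, 4.4, 4.5, 4.8, 4.9 and 4.11 of [5].

### 4.2 Moments of the number infected

We now tag an infectious customer and count the people they infect.

**Corollary 4.2.** *In the same queue with $p<1$, let $N$ be the number of susceptible customers infected by an infectious arrival in steady state. Put $\beta=(\mu-\lambda)/(\mu-\lambda+2\lambda(1-p))$. For every integer $m\ge1$,*

$$
\mathbb E[N^m]=e^{-(\mu-\lambda)\ell}\,\beta\operatorname{Li}_{-m}(1-\beta),
\qquad\text{where } \operatorname{Li}_{-m}(x)=\sum_{k\ge1}k^mx^k .
$$

*Proof.* Overlap is symmetric, and the labels do not affect the queue. So $N$ has the law of $N_I$ with $p$ replaced by $1-p$. Corollary 4.1 gives $\mathbb P(N=k)=e^{-(\mu-\lambda)\ell}\beta(1-\beta)^k$ for $k\ge1$, and the formula follows. $\square$

This is [5, Theorem 4.13]. The exponential factor is omitted from the statement there but appears in its proof.

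*Remark.* Suppose the tagged customer has a single random threshold $\Theta\ge0$, independent of everything else. Conditioning on $\Theta$ replaces $e^{-(\mu-\lambda)\ell}$ by $\mathbb E[e^{-(\mu-\lambda)\Theta}]$ in the displayed formulas of Theorem 3.2 and both corollaries.

## 5 Extension to $G/M/1$

Now let the inter-arrival times be positive and i.i.d., with finite mean greater than $1/\mu$ and Laplace transform $\mathcal L_A$. The rest of the model is unchanged. A classical result [3], [1] says that the number of customers found by an arrival in steady state satisfies (A1), with $\rho$ replaced by the unique root $\rho^*\in(0,1)$ of

$$
\rho^*=\mathcal L_A(\mu-\mu\rho^*).
$$

Property (A2) holds as before, and (A3) holds because the arrival process renews at time $0$. Thus (2) and Lemma 3.1 still apply, but the added red points need no longer be Poisson.

**Theorem 5.1.** *Put $\theta=\mu(1-\rho^*)$ and $s=\theta+\mu\rho^*p$. For a susceptible arrival to this $G/M/1$ queue in steady state,*

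$$
\mathbb P(I)=e^{-\theta\ell}\left(1-\frac{\theta}{s}\cdot\frac{1-\mathcal L_A(s)}{1-(1-p)\mathcal L_A(s)}\right). \tag{3}
$$

*Proof.* Take $B$ and $R$ from Lemma 3.1, and let $\ell+T$ be the first point of $B\cup R$ after time $\ell$. By (P), $T$ is exponential with rate $s$, and this point is black with probability $\theta/s$. Let $Y$ be the first infectious arrival time after $0$. The time $T$, the color of the point, the time $Y$ and the event $\{\mathcal S>\ell\}$ are mutually independent.

Infection requires $\mathcal S>\ell$, which has probability $e^{-\theta\ell}$. On this event, (2) shows that the customer escapes infection exactly when the point at $\ell+T$ is black and $T\le Y$. Since $Y$ is the $n$th arrival time with probability $p(1-p)^{n-1}$,

$$
\mathbb P(T\le Y)=1-\mathbb E[e^{-sY}]
=1-\sum_{n\ge1}p(1-p)^{n-1}\mathcal L_A(s)^n
=\frac{1-\mathcal L_A(s)}{1-(1-p)\mathcal L_A(s)} .
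$$

This gives (3). $\square$

Theorem 5.2 of [5] states instead that

$$
\mathbb P(I)=\frac{2\rho^*p}{1-\rho^*+2\rho^*p}\,e^{-\theta\ell}. \tag{4}
$$

The two expressions agree for Poisson arrivals, but (4) is false in general. Take $\mu=4$, $p=1/2$ and Erlang inter-arrival times with $\mathcal L_A(u)=(3/(3+u))^2$. Then $\rho^*=1/4$, $\theta=3$, $s=7/2$ and $\mathcal L_A(s)=36/169$. Formula (3) gives

$$
\mathbb P(I)=e^{-3\ell}\left(1-\frac67\cdot\frac{133}{151}\right)=\frac{37}{151}\,e^{-3\ell},
$$

whereas (4) gives $\tfrac14e^{-3\ell}$.

### 5.1 Numerical results

The difference is visible in the simulations reported in [5]. The table compares their $D/M/1$ results for $\mu=1$ and $p=\ell=0.5$ with both formulas.

| Arrival rate | Simulation in [5] | Formula (3) | Formula (4) |
|:-:|:-:|:-:|:-:|
| .50 | .129 | .130 | .136 |
| .75 | .416 | .415 | .435 |
| .90 | .719 | .716 | .733 |

## 6 Conclusion

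In the steady-state $M/M/1$ queue, a customer is infected at least $k$ times exactly when they stay past time $\ell$ and the next $k$ points are all red. This gives the formulas of Newman and Pender over their full parameter range. With renewal arrivals the description of the departures is unchanged, which leads to the corrected probability (3). Lemma 3.1 relies on exponential service times and a geometric queue length, so the $M/G/1$ approximations of [5] would need a different argument.
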